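\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Opt}{\mathcal R^*}
\newcommand{\mass}{\mathsf M}
\title{How Much the Cost of Not Fitting Can Be Overstated:\\ The Sharp Multiplicative Correction to a Memorization Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Feldman's memorization lower bound charges a learner for every training point that it mislabels. Assylbekov and Takhanov showed that, with $n$ samples, this charge can exceed the true excess risk by a factor of order $(4/3)^n$, on an exponentially rare event. We determine the worst case. Over all frequency lists and learners, the largest ratio is asymptotic to $\kappa n^{n-1}$, where $\kappa\approx0.0324$ is an explicit constant. This order is attained on an event of constant probability. On a domain of $N\ge3$ points, the largest ratio is $\min\{n^{n-1},\,N+\sqrt{N2^n}\}$ up to a factor polynomial in $n$, and it has exact order $2^{n/2}$ when $N$ is fixed. The failure also occurs on typical samples. For one sequence of lists, the $n$th root of the conditional ratio converges in distribution to $1+1/J$, where $J$ is Poisson with mean one, and this law dominates the limit law of every other sequence. The lists necessarily vary with $n$, and the results concern relative error only.
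\end{abstract}

\section{Introduction}
The price of mislabeling a training point is the probability of meeting that point again. \citet{feldman2021} studies this price when the frequencies of $N$ domain points are drawn independently from a list and then normalized. His Theorem 2.3 states that the excess risk of any learner is at least a penalty, in which each mislabeled point seen $\ell$ times among $n$ samples costs
\begin{equation}
 \tau_{n,\ell}=\frac{\E[D_1^{\ell+1}(1-D_1)^{n-\ell}]}{\E[D_1^{\ell}(1-D_1)^{n-\ell}]}.
 \label{eq:tau}
\end{equation}
Here $D_1$ is the random frequency of one point. The coefficient, which has the form of a formula of \citet{good1953}, conditions on the count of that point and on nothing else.

\citet{at2026} showed that the true price is the posterior mean given the whole sample, and that the stated bound is false. Their Theorem 3 measures the failure: for certain three-entry lists and even $n$, the ratio of penalty to excess risk is asymptotic to $\frac2{15}(4/3)^n$. Their learner errs on an event of probability about $n2^{-n/2}$. That theorem leaves open how large the ratio can be, whether some factor depending only on $n$ repairs the bound, and whether a large failure requires a rare sample.

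We answer all three questions. First, Section~\ref{sec:main} proves the main result:
\[
 \sup_{\text{domains, lists, learners}}\ \frac{\text{penalty}}{\text{excess risk}}\ \sim\ \kappa\,n^{n-1},
 \qquad \kappa\approx0.0324 .
\]
The failure is therefore superexponential. The upper half of this statement repairs Feldman's bound for every list, with an asymptotically optimal multiplier.

Second, Sections~\ref{sec:three} and~\ref{sec:domain} describe the dependence on $N$. The base $4/3$ improves to $\sqrt2$ already on three points, and $\sqrt2$ is optimal for every fixed $N\ge3$. For all other domain sizes we find the worst ratio up to a factor $O(n^3)$.

Third, Section~\ref{sec:typical} treats typical samples. The conditional ratio can exceed any given subexponential function with probability tending to one. We find the optimal tradeoff between the exponential rate of the failure and its probability.

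\paragraph{Related work and scope.}
The closest work is \citet{at2026}, whose rate is the largest that we know of in the literature. We use their reduction of excess risk to posterior means. The scale $2^{-n/2}$ and the counts $(1,n-1)$ in Sections~\ref{sec:three} and~\ref{sec:domain} also come from their example. Our calculations use the exchangeable partition probability function of \citet{pitman1995}. One lemma uses the standard Gamma integral for normalized weights \citep{james2009,argiento2022}, which also appears in Appendix C of \citet{at2026}. Count-only and full-sample rules have been compared in compound decision theory \citep{greenshtein2009,liang2025} and in distribution estimation \citep{han2025}. Those comparisons concern average loss under a permutation prior, while ours concerns the largest ratio of two posterior means under independent weights.

\section{Model and partition probabilities}\label{sec:model}
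Fix $N\ge2$ and a list $\pi=(\pi_1,\ldots,\pi_N)$ of positive numbers. Each point $x\in[N]$ receives an independent uniform index $I_x\in[N]$, and
\[
 W_x=\pi_{I_x},\qquad T=\sum_xW_x,\qquad D_x=W_x/T .
\]
The scale of the list is irrelevant, so we do not require it to sum to one. A labeling function $f$ into a finite set of at least two labels is drawn from an arbitrary prior, independently of $D$. The sample $S$ consists of $n$ independent draws $X_1,\ldots,X_n$ from $D$, with their labels. For a dataset $Z$ of positive probability, $c_x$ is the count of $x$ and $q_x(Z)=\E[D_x\mid S=Z]$.

Let $\Risk(A\mid Z)$ be the posterior expected population error of a randomized learner $A$, and let $\Opt(Z)$ be its minimum over all learners. For an observed point $x$, let $e_x(A,Z)$ be the probability that $A$ mislabels $x$. Feldman's penalty is
\[
 P(A,Z)=\sum_{x:c_x>0}\tau_{n,c_x}\,e_x(A,Z).
\]
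Theorem 4 of \citet{at2026} gives
\begin{equation}
 \Risk(A\mid Z)-\Opt(Z)\ge\sum_{x:c_x>0}q_x(Z)\,e_x(A,Z),
 \label{eq:decomp}
\end{equation}
with equality when $A$ is posterior-optimal on unseen points.

\paragraph{Overstatement factors.}
Define
\[
 \Lambda(Z)=\max_{x:c_x>0}\frac{\tau_{n,c_x}}{q_x(Z)},\qquad
 \rho_n(\pi)=\max_Z\Lambda(Z),\qquad
 \rho_{n,N}=\sup_{\pi\in(0,\infty)^N}\rho_n(\pi),\qquad
 \rho_n=\sup_N\rho_{n,N}.
\]
By \eqref{eq:decomp}, $P(A,Z)\le\Lambda(Z)(\Risk(A\mid Z)-\Opt(Z))$. Equality holds for a learner that mislabels one maximizing point and is otherwise optimal. If the learner does this only on datasets that maximize $\Lambda$, the same ratio survives averaging over $S$. Thus $\rho_n(\pi)$ is the largest ratio of penalty to excess risk in both the conditional and the averaged form, for every labeling prior; compare Theorem 8 of \citet{at2026}.

\paragraph{Partition probabilities.}
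Write $(N)_k=N(N-1)\cdots(N-k+1)$ and $\gamma_k=(N)_k/N^k$. For real $c_1,\ldots,c_k\ge1$ with $k\le N$, put $|c|=\sum_jc_j$ and
\[
 p(c)=(N)_k\,\E\prod_{j=1}^kD_j^{c_j}
 =\E\sum_{x_1,\ldots,x_k\text{ distinct}}\ \prod_{j=1}^kD_{x_j}^{c_j}.
\]
The last sum is a symmetric function of $D$ with values in $[0,1]$. The function $p$ is symmetric and nonincreasing in each argument. For integer $c$, it is the probability that equality of inputs divides $|c|$ draws into prescribed blocks of sizes $c_1,\ldots,c_k$. Relabel the observed points of $Z$ as $1,\ldots,k$. Since $f$ is independent of $D$, Bayes' rule gives
\begin{equation}
 q_1(Z)=\frac{p(c^+)}{p(c)},\qquad c^+=(c_1+1,c_2,\ldots,c_k).
 \label{eq:q}
\end{equation}

\paragraph{Conventions.}
The symbol $1^k$ denotes $k$ ones, and $C$ denotes a positive absolute constant that may change from line to line. The variable $J$ is always Poisson with mean one. We often use $\tau_{n,\ell}\le1$. We also use Chernoff's inequality: a sum of independent $[0,1]$-valued variables with mean $m$ falls below $(1-\delta)m$ with probability at most $e^{-\delta^2m/2}$.

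\begin{lemma}[Moment bounds]\label{lem:moment}
Scale the list so that $\max_i\pi_i=1$. Put $m_j=\sum_i\pi_i^j\ge1$ and $m=m_1=\E T$. Then
\begin{equation}
 p(c)\ge\gamma_k\,(m+k)^{-|c|}\prod_{j=1}^km_{c_j}.
 \label{eq:jensen}
\end{equation}
For all large $n$, every list with $m\ge n^{3/2}$ satisfies $\rho_n(\pi)\le\exp(Cn^{7/8})$.
\end{lemma}
\begin{proof}
We have $T\le k+\sum_{x>k}W_x$. Independence and Jensen's inequality give \eqref{eq:jensen}.

Now let $m\ge n^{3/2}$ and $\delta=n^{-1/8}$. For large $n$, the event $T<(1-\delta)m$ has probability at most $e^{-\delta^2m/2}\le m^{-(n+1)}$. Hence
\[
 p(c)\le((1-\delta)m)^{-|c|}\prod_jm_{c_j}+m^{-(n+1)}.
\]
Since $N\ge m$, we have $\gamma_k\ge(1-n^{-1/2})^n$ for $k\le n$. Together with \eqref{eq:jensen}, this gives
\[
 p(c)=e^{O(n^{7/8})}\prod_j\frac{m_{c_j}}{m^{c_j}}\qquad(k\le n,\ |c|\le n+1).
\]
After multiplication by $N$, the numerator of \eqref{eq:tau} is at most $p(\ell+1)$ and the denominator is at least $p(\ell,1^{n-\ell})$. For $c_1=\ell$, both $p(\ell+1)/p(\ell,1^{n-\ell})$ and \eqref{eq:q} equal $e^{O(n^{7/8})}m_{\ell+1}/(m\,m_\ell)$.
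\end{proof}

\section{A three-point example of optimal order}\label{sec:three}
\citet{at2026} use the list $(\varepsilon,\varepsilon,1)$ with $\varepsilon=2^{-n/2}$. Doubling one small entry leaves the order of the posterior mean unchanged, but it keeps $\tau_{n,1}$ away from zero.

\begin{proposition}[Base $\sqrt2$ on three points]\label{prop:three}
Let $\pi=(\varepsilon,2\varepsilon,1)$ with $\varepsilon=2^{-n/2}$, and let $Z$ have counts $(1,n-1,0)$. Then
\[
 \tau_{n,1}\to\frac15,\qquad q_1(Z)\sim\frac{89}{48}\,2^{-n/2},\qquad
 \frac{\tau_{n,1}}{q_1(Z)}\sim\frac{48}{445}\,2^{n/2}.
\]
\end{proposition}
\begin{proof}
There are $27$ equally likely weight vectors. The vector $(\varepsilon,2\varepsilon,2\varepsilon)$ has $D_1=1/5$. Every other vector has $D_1\ge1/4$ or $D_1\le2\varepsilon$. Since $\varepsilon=o((4/5)^n)$, the first vector dominates both expectations in \eqref{eq:tau}. Thus $\tau_{n,1}\to1/5$.

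Call $\varepsilon$ and $2\varepsilon$ small. Using $n\varepsilon\to0$, we obtain the following leading terms.
\begin{center}
\begin{tabular}{lccc}
\toprule
Weight vectors & Number & Sum of $D_1D_2^{n-1}$ & Sum of $D_1^2D_2^{n-1}$\\
\midrule
$(\text{small},1,\text{small})$ & $4$ & $6\varepsilon$ & $10\varepsilon^2$\\
$(1,1,\text{small})$ & $2$ & $o(\varepsilon)$ & $\varepsilon^2$\\
$(\varepsilon,2\varepsilon,\varepsilon)$ & $1$ & $o(\varepsilon)$ & $\varepsilon^2/8$\\
$(\text{small},1,1)$ & $2$ & $o(\varepsilon)$ & $o(\varepsilon^2)$\\
All others, where $D_2\le2/5$ & $18$ & $o(\varepsilon)$ & $o(\varepsilon^2)$\\
\bottomrule
\end{tabular}
\end{center}
The posterior mean is the ratio of the last two column totals, namely $(1+o(1))(89/8)\varepsilon^2/(6\varepsilon)$.
\end{proof}

The next lemma shows that no list on a fixed domain has a larger order.

\begin{lemma}[A floor for posterior frequencies]\label{lem:floor}
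For every list, every dataset and every observed point $x$,
\[
 q_x(Z)\ge\min\Big\{\frac1{2N},\ \frac1{10\sqrt{N2^n}}\Big\}.
\]
Consequently, $\rho_{n,N}\le\max\{2N,\,10\sqrt{N2^n}\}$.
\end{lemma}
\begin{proof}
Let the observed points be $1,\ldots,k$, with $x=1$. Reweight the prior by $\mathcal L=\prod_{j=2}^kD_j^{c_j}$, and call the resulting probability measure $Q$. By monotonicity of $L^p$ norms,
\[
 q_1(Z)=\frac{\E_QD_1^{c_1+1}}{\E_QD_1^{c_1}}
 \ge(\E_QD_1^{c_1+1})^{1/(c_1+1)}\ge(\E_QD_1^2)^{1/2}\ge\E_QD_1 .
\]
Put $V=\sum_{j=2}^kD_j$. The points $1,k+1,\ldots,N$ are exchangeable under $Q$. So if $\E_QV\le1/2$, then $\E_QD_1\ge1/(2N)$.

Otherwise $Q(V\ge1/4)\ge1/3$, and $Y=\max_{2\le j\le k}D_j$ satisfies $Q(Y\ge1/(4n))\ge1/3$. Replace $I_1$ by the index of the first heaviest point among $2,\ldots,k$. This map on equally likely index vectors is at most $N$-to-one, and it multiplies $T$ by at most $1+Y$. The degree of $\mathcal L$ is at most $n-1$, so
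\[
 \E[D_1^2\mathcal L]\ge N^{-1}\E[F(Y)\mathcal L],\qquad F(y)=y^2(1+y)^{-(n+1)}.
\]
The function $F$ is unimodal. Its minimum on $[1/(4n),1]$ is therefore at least
\[
 \min\{e^{-1/2}/(16n^2),\ 2^{-n-1}\}\ge2^{-n}/32,
\]
where we used $n^2\le\frac98\,2^n$. Hence $\E_QD_1^2\ge1/(96N2^n)$.
\end{proof}

\section{The largest relative failure}\label{sec:main}
For $u\ge0$, define
\[
 g(u)=\E\Big[\frac{u^2}{J^2}e^{-u/J};\,J\ge1\Big]
 =\frac{u^2}{e}\sum_{j\ge1}\frac{e^{-u/j}}{j^2\,j!},
\]
and set
\begin{equation}
 \kappa_0=\max_{u\ge0}g(u)e^{-eu},\qquad \kappa=e^{1-1/e}\kappa_0 .
 \label{eq:kappa}
\end{equation}
The function $g(u)/u^2$ is decreasing, and $u^2e^{-eu}$ decreases beyond $2/e$. So the maximum is attained at some $u_*\in(0,1)$. Numerically, $u_*\approx0.55$ and $\kappa\approx0.0324$. The proofs do not use these two values.

\begin{theorem}[The optimal multiplicative repair]\label{thm:main}
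As $n\to\infty$,
\[
 \rho_n\sim\kappa\,n^{n-1}.
\]
Thus, uniformly over domains, lists, labeling priors, learners and datasets,
\begin{equation}
 \Risk(A\mid Z)-\Opt(Z)\ge\frac{1-o(1)}{\kappa\,n^{n-1}}\,P(A,Z).
 \label{eq:repair}
\end{equation}
Both \eqref{eq:repair} and its average over $S$ become false if $\kappa$ is replaced by a smaller constant.
\end{theorem}

The extremal samples consist of $n$ distinct points. For these, put $\psi(y)=y^2(1-y)^{n-1}$ and
\[
 a=\E\sum_xD_x(1-D_x)^{n-1},\qquad b=\E\sum_x\psi(D_x),\qquad
 z=p(1^n),\qquad v=p(2,1^{n-1}).
\]
The number $a$ is the probability that $X_1$ is a singleton, so $z\le a\le1$. Also $\tau_{n,1}=b/a$. On a sample without repetitions, \eqref{eq:q} gives
\begin{equation}
 \Lambda(Z)=\frac za\cdot\frac bv\le\frac bv.
 \label{eq:distinct}
\end{equation}

\subsection{The extremal lists}
We use a few large entries, with consecutive ratios of order $1/n$, followed by many negligible entries. The large entries produce singletons of frequency about $1/n$ and so raise $\tau_{n,1}$. A sample without repetitions, however, is overwhelming evidence that no large entry was drawn.

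\begin{proposition}[Geometric lists]\label{prop:geometric}
Fix an integer $L\ge2$ and $\lambda\in(0,1)$. Put $r=\lambda/n$ and $s_L=\sum_{i=1}^Le^{-(i-1)}$. For the list
\[
 \pi=(1,r,\ldots,r^{L-1},\varepsilon,\ldots,\varepsilon),
\]
let $a,b,z,v$ denote their limits as $\varepsilon\downarrow0$ with $n$ and $N$ fixed. As $n\to\infty$, uniformly in $N\ge n^4$, both $a$ and $z$ tend to $e^{-L}$, and
\[
 b\ge(1-o(1))\,\frac{s_{L-1}\,g(\lambda)}{n^2},\qquad
 v\le\frac1N+(1+o(1))\,\frac{s_L\,e^{e\lambda+1/e-1}}{n^{n+1}}.
\]
\end{proposition}
\begin{proof}
Call a point large if its index is at most $L$. In the limit $\varepsilon\downarrow0$, the vector $D$ is uniform if no point is large. Otherwise it is supported on the large points. The numbers of points with indices $1,\ldots,L$ converge jointly to independent copies of $J$. This remains true if up to $n$ fixed points are omitted.

The expected number of large points is $L$, and $y(1-y)^{n-1}\le1/n$. Therefore
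\[
 \gamma_n(1-L/N)^N\le z\le a\le(1-L/N)^N+L/n.
\]
Since $\gamma_n\to1$, the first claim follows.

Next, $b=\sum_{i=1}^N\E[\psi(D_1)\mid I_1=i]$. Consider $I_1=i+1$ with $1\le i<L$. With limiting probability $e^{-(i-1)}\Pp(J=j)$, no other point has index below $i$ and exactly $j\ge1$ have index $i$. On this event $nD_1\to\lambda/j$ in probability, so $n^2\psi(D_1)\to(\lambda/j)^2e^{-\lambda/j}$. Sum over $j$ and $i$ and apply Fatou's lemma to get the bound on $b$.

The uniform vector contributes at most $1/N$ to $v=(N)_n\E[D_1^2D_2\cdots D_n]$. In every other contributing configuration, the points $1,\ldots,n$ are all large. Let $v_i$ be the contribution when their smallest index is $i$. Divide all weights by $r^{i-1}$. The entries with index above $i$ then sum to at most $\sigma=r/(1-r)$. Put $T'=\sum_{x>n}W_x$. Use $W_1^2\le W_1$, and let $j$ count the points among $1,\ldots,n$ with index above $i$. This gives
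\begin{equation}
 n^{n+1}v_i\le\sum_{j=0}^{n-1}t_j,\qquad
 t_j=\binom nj\sigma^j\,\E\Big(1+\frac{T'-j}{n}\Big)^{-(n+1)}.
 \label{eq:tj}
\end{equation}
For fixed $j$ the integrand is bounded. If some point beyond $n$ has index below $i$, then $T'\ge n$ and the integrand tends to zero. The complementary event has limiting probability $e^{-(i-1)}$, and given that event $T'$ converges in law to $J$. Since $\E e^{-J}=e^{1/e-1}$,
\[
 t_j\longrightarrow\frac{(e\lambda)^j}{j!}\,e^{-(i-1)}e^{1/e-1}.
\]
Appendix~\ref{app:sum} shows that these limits may be summed over $j$. Summing over $i\le L$ completes the proof.
\end{proof}

\subsection{The matching upper bound}
We first show that a repetition limits the damage to roughly the square root of the worst case.

\begin{lemma}[Samples with a repetition]\label{lem:repeat}
If some count in $Z$ is at least two, then $q_1(Z)\ge5^{-n/2}\,p(c^+)^{1/2}$.
\end{lemma}
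\begin{proof}
By \eqref{eq:q}, it suffices to prove $p(c)^2\le5^np(c^+)$. If $c_1\ge2$, Cauchy--Schwarz gives
\[
 p(c)^2\le p(c^+)\,p(c_1-1,c_2,\ldots,c_k)\le p(c^+).
\]
Otherwise write $c=(1,j,d)$, where $j\ge2$ and $d$ lists the remaining counts. Put $s=(j+2)/2\le j$. By Cauchy--Schwarz and symmetry,
\begin{equation}
 p(s,s,d)\le\sqrt{p(2,j,d)\,p(j,2,d)}=p(c^+).
 \label{eq:cs}
\end{equation}
Let $\phi_u(t)=\E[W_1^ue^{-tW_1}]$. The identity $\Gamma(u)T^{-u}=\int_0^\infty t^{u-1}e^{-tT}\,\mathrm dt$ and independence give, for real exponents $c'_1,\ldots,c'_k\ge1$,
\[
 \Gamma(|c'|)\,p(c')=(N)_k\int_0^\infty t^{|c'|-1}\phi_0(t)^{N-k}\prod_{i=1}^k\phi_{c'_i}(t)\,\mathrm dt.
\]
The integrand for $(1,s,d)$ is the geometric mean of the integrands for $(s,s,d)$ and $(1,1,d)$. With $\nu=n+1-j/2\le n$, another use of Cauchy--Schwarz yields
\[
 p(c)^2\le p(1,s,d)^2\le\frac{\Gamma(n+1)\Gamma(n+1-j)}{\Gamma(\nu)^2}\,p(s,s,d)\,p(1,1,d).
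\]
The Gamma quotient equals the quotient of Beta functions $\mathrm B(n+1,n+1-j)/\mathrm B(\nu,\nu)$. The numerator is at most one. Integrating over $[1/3,2/3]$ shows that $\mathrm B(\nu,\nu)\ge\frac13(2/9)^{n-1}\ge5^{-n}$. Now use \eqref{eq:cs} and $p(1,1,d)\le1$.
\end{proof}

The constant in Theorem~\ref{thm:main} comes from the remaining samples.

\begin{lemma}[Samples without repetitions]\label{lem:distinct}
Uniformly over $N\ge n^4$ and all lists, $b\le(\kappa+o(1))\,n^{n-1}v$.
\end{lemma}
\begin{proof}
Sort the list in nonincreasing order. Both $b$ and $v$ are expectations of symmetric functions of $D$. It suffices to compare their restrictions to each event $\{\min_xI_x=i\}$, uniformly in $i$.

Fix $i$, rescale so that $\pi_i=1$, and condition on $I_x\ge i$ for all $x$. All expectations below refer to this conditional law. The weights remain independent and identically distributed, and they lie in $(0,1]$. Call a point a \emph{top point} if its index is $i$. This happens with probability $\mu/N$, where $\mu=N/(N-i+1)\ge1$. Let $G$ be the event that a top point exists, and let $b_G,v_G$ be the expectations restricted to $G$. In this proof, put
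\[
 m=N\E W_1,\qquad m_2=N\E W_1^2\ge1,\qquad T'=\sum_{x>n}W_x .
\]

\emph{Case 1: $m\ge1+3(\log n)/n$.}
Splitting at $T=m/2$ and using Chernoff's inequality gives
\[
 b_G\le\E\sum_xD_x^2\le4m_2/m^2+e^{-m/8}\le Cm_2/m^2 .
\]
Let $G'\subseteq G$ be the event that some $x>n$ is a top point. For large $n$ we have $\Pp(G')\ge1/2$. Condition on the first such point. The earlier points beyond $n$ are then conditioned not to be top points, which does not increase their means, and the later points are unaffected. So $\E[T'\mid G']\le1+m$. Since $T\le n+T'$, Jensen's inequality gives
\[
 v_G\ge\tfrac12\gamma_n\,m_2\,m^{n-1}(n+1+m)^{-(n+1)}.
\]
Therefore
\[
 \frac{b_G}{v_G}\le C\Big(1+\frac{n+1}m\Big)^{n+1}
 \le C\,\frac{(n+3)^{n+1}}{(1+3(\log n)/n)^{n+1}}=O(n^{n-2}).
\]

\emph{Case 2: $m<1+3(\log n)/n$.}
Put $\sigma=m-\mu$ and $\lambda=n\sigma\le3\log n$. Then $\mu\to1$, and $\sum_{h>i}\pi_h=\sigma/\mu\le\sigma$.

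To bound $v_G$ from below, keep only configurations in which point $1$ is a top point. If exactly $j$ of the points $2,\ldots,n$ are not top points, then $T\le n-j(1-\sigma)+T'$. With $\beta=1+1/n$, we have $(1+y/n)^{-(n+1)}\ge e^{-\beta y}$ for $y>-n$. Hence
\[
 n^{n+1}v_G\ge\gamma_n\sum_{j=0}^{n-1}\binom{n-1}j\mu^{n-j}\sigma^je^{\beta j(1-\sigma)}\,\E e^{-\beta T'}
 \ge\gamma_n\big(1+\sigma e^{\beta(1-\sigma)}\big)^{n-1}\E e^{-\beta T'}.
\]
The middle factor is $e^{e\lambda+o(1)}$, because $n\sigma^2\to0$. Also $\E e^{-\beta W_1}\ge1-(\mu(1-e^{-\beta})+\beta\sigma)/N$. It follows that
\begin{equation}
 n^{n+1}v_G\ge(1-o(1))\,e^{e\lambda+1/e-1}.
 \label{eq:vlower}
\end{equation}

We turn to $b_G$. There are at most $T$ top points, each of frequency $1/T$. Split at $T=\sqrt n$, and use $\psi\le4/n^2$ and $\E T^2\le m^2+m\le6$. The top points contribute at most
\[
 \sqrt n\,e^{-(n-1)/\sqrt n}+4n^{-5/2}\,\E T^2=o(n^{-2}).
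\]
Let $K$ be the number of top points among $2,\ldots,N$, and let $R$ be the total weight of the others among them. Then $\E R\le\sigma$. The remaining contribution to $b_G$ is
\[
 \mu\sum_{h>i}\E\Big[\psi\Big(\frac{\pi_h}{\pi_h+K+R}\Big);\,K\ge1\Big].
\]
Put $u_h=n\pi_h$, so that $\sum_{h>i}u_h\le\lambda$. For $K\ge1$,
\[
 n^2\psi\Big(\frac{\pi_h}{\pi_h+K+R}\Big)
 \le\frac{u_h^2}{K^2}\exp\Big(-\frac{(1-1/n)\,u_h}{\pi_h+K+R}\Big)\le u_h^2 .
\]
By Markov's inequality, $R\le n^{-1/2}$ with probability $1-o(1)$. On that event the exponent is $-u_h/K+o(1)$, uniformly in $h$ and $K$. Moreover, $K\sim\operatorname{Binomial}(N-1,\mu/N)$ converges to $J$ in total variation. Thus
\begin{equation}
 n^2b_G\le\sum_{h>i}g(u_h)+o(1)\,(1+\lambda^2).
 \label{eq:bupper}
\end{equation}

We claim that $\sum_hg(u_h)\le\kappa_0e^{e\lambda}$. The function $g(u)/u$ increases on $(0,1]$. So for $\lambda\le1$ the sum is at most $g(\lambda)\le\kappa_0e^{e\lambda}$. For $\lambda>1$, we use in addition that $g(u)/u^2$ decreases:
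\[
 \sum_hg(u_h)\le\lambda^2\sum_hg(u_h/\lambda)\le\lambda^2g(1)\le\kappa_0\lambda^2e^{e}\le\kappa_0e^{e\lambda}.
\]
Since $1+\lambda^2\le e^{e\lambda}$, inequality \eqref{eq:bupper} becomes $n^2b_G\le(\kappa_0+o(1))e^{e\lambda}$. Dividing by \eqref{eq:vlower} gives $b_G/v_G\le(\kappa+o(1))n^{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:geometric} with $\lambda=u_*$ and $N=n^{n+2}$. Since $\rho_n$ is a supremum, the limit $\varepsilon\downarrow0$ is allowed in \eqref{eq:distinct}. Hence
\[
 \liminf_{n\to\infty}\frac{\rho_n}{n^{n-1}}\ge\kappa\,\frac{s_{L-1}}{s_L},
\]
and the right side tends to $\kappa$ as $L\to\infty$.

For the upper bound, scale the list as in Lemma~\ref{lem:moment}. If $N<n^4$, Lemma~\ref{lem:floor} gives $\rho_n(\pi)=o(n^{n-1})$. If $m\ge n^{3/2}$, Lemma~\ref{lem:moment} gives the same conclusion. Suppose that $N\ge n^4$ and $m<n^{3/2}$. Then \eqref{eq:jensen} gives $p(c^+)\ge\frac12(2n^{3/2})^{-(n+1)}$. By Lemma~\ref{lem:repeat}, every sample with a repetition has $\Lambda(Z)\le C^nn^{3n/4}=o(n^{n-1})$. For all other samples, use \eqref{eq:distinct} and Lemma~\ref{lem:distinct}. The statements about risk follow from Section~\ref{sec:model}.
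\end{proof}

\paragraph{Size of the event.}
Take $L=2$, $\lambda=u_*$, $N=n^{n+2}$ and sufficiently small $\varepsilon$. The sample has no repetition with probability tending to $e^{-2}$. Consider the learner that mislabels every observed point on this event and is otherwise optimal. Its conditional ratio on the event equals its averaged ratio, and both are at least $(\frac e{e+1}-o(1))\kappa n^{n-1}$. With independent fair binary labels and fair guesses on unseen points, this learner is permutation-equivariant.

\section{Dependence on the domain size}\label{sec:domain}
Proposition~\ref{prop:three} and Theorem~\ref{thm:main} are the two ends of one formula.

\begin{theorem}[All domain sizes]\label{thm:domain}
Let $\Phi(n,N)=\min\{n^{n-1},\,N+\sqrt{N2^n}\}$. There are absolute constants $C$ and $n_0$ such that
\[
 \frac{\Phi(n,N)}{Cn^3}\le\rho_{n,N}\le C\,\Phi(n,N)\qquad\text{for all }n\ge n_0,\ N\ge3 .
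\]
For each fixed $N\ge3$, we have $\rho_{n,N}=\Theta(2^{n/2})$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:floor} and Theorem~\ref{thm:main}. Proposition~\ref{prop:three} gives the lower bounds for $N=3$.

For $4\le N\le2^n/n^2$, put $M=\min\{\lfloor N/2\rfloor,n\}$. Take $M$ entries equal to $1$ and $N-M$ entries equal to $\varepsilon=(N2^n)^{-1/2}$. Appendix~\ref{app:two} proves that, for the counts $(1,n-1,0,\ldots,0)$,
\begin{equation}
 q_1(Z)\le CM\varepsilon,\qquad \tau_{n,1}\ge\frac1{CM}.
 \label{eq:two}
\end{equation}
Thus $\rho_{n,N}\ge\sqrt{N2^n}/(CM^2)$. This proves both lower bounds in this range.

For $N>2^n/n^2$ and large $n$, we have $N\ge n^4$ and $\sqrt{N2^n}\le nN$. Proposition~\ref{prop:geometric} with $L=2$ and $\lambda=1/2$, together with \eqref{eq:distinct}, gives
\[
 \rho_{n,N}\ge C^{-1}\min\{N/n^2,\ n^{n-1}\}\ge\frac{\Phi(n,N)}{2Cn^3}.\qedhere
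\]
\end{proof}

In particular, suppose that $N\ge3$ and $N^{1/n}\to\alpha\in[1,\infty)$. Then $\rho_{n,N}^{1/n}$ converges to $\sqrt{2\alpha}$ if $\alpha\le2$, and to $\alpha$ if $\alpha\ge2$. For $N=2$ one count determines the other, so $\rho_{n,2}=1$.

\section{Failure on typical samples}\label{sec:typical}
We now study the distribution of $\Lambda(S)$. Let $\Lambda_1(Z)=\tau_{n,1}/q_x(Z)$ for any singleton $x$, and let $\Lambda_1(Z)=0$ if there is none. By \eqref{eq:q}, the choice of singleton does not matter. When singletons exist, $\Lambda_1$ is the conditional ratio for a simple learner: it mislabels all singletons and is otherwise optimal. We interpret $1/0$ as $\infty$.

\begin{theorem}[The extremal limit law]\label{thm:typical}
For every sequence of domains and lists, and every $y>1$,
\begin{equation}
 \limsup_{n\to\infty}\Pp\big(\Lambda(S)>y^n\big)\le\Pp(1+1/J\ge y).
 \label{eq:dominate}
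\end{equation}
For $N=n^n$ and the list $(1,\varepsilon,\ldots,\varepsilon)$ with $\varepsilon=1/(N\sqrt n)$, both $\Lambda(S)^{1/n}$ and $\Lambda_1(S)^{1/n}$ converge in distribution on $[0,\infty]$ to $1+1/J$.
\end{theorem}
\begin{proof}
\emph{The upper bound.}
Let $j\ge1$ be the least integer with $1+1/j<y$. The right side of \eqref{eq:dominate} equals $\Pp(J<j)$. Put $\delta=y^{-n}$ and $E_t=\{q_{X_t}(S)<\delta\}$. Then $\{\Lambda(S)>y^n\}\subseteq\bigcup_{t\le n}E_t$. Conditioning on $S$ gives $\E[D_{X_t};E_t]\le\delta$, so
\begin{equation}
 \Pp(E_t,\ D_{X_t}\ge\eta)\le\delta/\eta\qquad(\eta>0).
 \label{eq:markov}
\end{equation}
If $N\le n$, then $\Pp(D_{X_t}<n^{-3})\le n^{-2}$, and \eqref{eq:markov} shows that the union has probability $o(1)$. Scale the list as in Lemma~\ref{lem:moment}. If $m\ge n^{3/2}$, that lemma makes $\Lambda(S)>y^n$ impossible for large $n$. So assume $N>n$ and $m<n^{3/2}$.

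The total $T$ is at least the number of points that select a fixed largest entry, which is $\operatorname{Binomial}(N,1/N)$. Hence $\Pp(T<j)\le\Pp(J<j)+o(1)$. Also $\Pp(T>n^2)\le n^{-1/2}$. If $j\le T\le n^2$ and $D_{X_t}<1/n$, then $T-W_{X_t}\in[j',n^2]$, where $j'=j(1-1/n)$. By \eqref{eq:markov} and symmetry in $t$, it remains to show that
\begin{equation}
 n\,\Pp\big(E_1,\ T-W_{X_1}\in[j',n^2]\big)\longrightarrow0 .
 \label{eq:remain}
\end{equation}

Fix a partition of the sample positions with block sizes $c$, listing first the block of position $1$. The probability that this partition occurs and $T-W_{X_1}\in[j',n^2]$ is
\[
 (N)_k\,\E\Big[T^{-n}\prod_{i=1}^kW_i^{c_i};\ R\in[j',n^2]\Big],\qquad R=T-W_1 .
\]
Given $W_2,\ldots,W_N$, the mean of $W_1^{c_1}T^{-n}$ is at most $mR^{-n}/N$. The mean of $W_1^{c_1+1}T^{-(n+1)}$ is at least $(R+1)^{-(n+1)}/N$, from the largest entry alone. The displayed probability is therefore at most
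\[
 m(n^2+1)(1+1/j')^n\,p(c^+).
\]
By \eqref{eq:q}, the event $E_1$ is the union of the partitions with $p(c^+)<\delta p(c)$. Their probabilities $p(c)$ sum to at most one. So the left side of \eqref{eq:remain} is at most $nm(n^2+1)(1+1/j')^ny^{-n}$, which tends to zero.

\emph{The extremal sequence.}
Call a point heavy if its weight is $1$, and light otherwise. The number $K$ of heavy points is $\operatorname{Binomial}(N,1/N)$. Every light point has frequency at most $1/N$, so some light point repeats with probability at most $n^2/N$. If $K\ge1$, the total light frequency is at most $n^{-1/2}$. With $k=\lceil\sqrt n\rceil$, we have $\Pp(K=k)\ge1/(C\,k!)$, and hence
\begin{equation}
 \tau_{n,1}\ge b\ge\Pp(K=k)\,(k+1)^{-2}(1-1/k)^{n-1}=e^{-o(n)}.
 \label{eq:tau-sub}
\end{equation}

Let $F_0$ be the event that the sample has no repetition. Put $d=\lfloor n^{3/4}\rfloor$. For fixed $j\ge1$, let $F_j$ be the event that some set of at most $j$ repeated points accounts for at least $n-d$ draws. Each $F_j$ is determined by $S$. Given $K=j$, with probability tending to one, $F_j$ holds and the sample contains a singleton. For $j=0$ this follows from the bound on light repetitions. For $j\ge1$, the number of light draws is binomial with mean asymptotic to $\sqrt n/j$. With high probability this number lies in $[1,d]$, no light point repeats, and every heavy point does.

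Let $\mass$ be the total frequency of the singletons, and let $H$ be the event that some heavy point is a singleton. Then
\[
 \E[\mass;F_j]\le n/N+\Pp(F_j\cap H).
\]
Suppose that $j\ge1$, that $F_j\cap H$ holds, and that no light point repeats. Then a proper subset of the heavy points, of size at most $j$, receives at least $n-d$ draws. Given the weights, there are at most $(K+1)^j$ such subsets, and each has total frequency at most $j/(j+1)$. Each moment of $K$ is bounded in $n$, so
\[
 \E[\mass;F_j]\le\frac{n+n^2}N+\E\big[(K+1)^j\big]\binom nd\Big(\frac j{j+1}\Big)^{n-d}
 =e^{o(n)}\Big(1+\frac1j\Big)^{-n}.
\]
On $F_0\cap H$ we have $K\ge1$, and either $K>n/2$ or at least $n/2$ draws are light. Thus, for large $n$,
\[
 \E[\mass;F_0]\le\frac nN+\frac1{\lceil n/2\rceil!}+2^nn^{-n/4}\le n^{-n/5}.
\]

Now fix $j\ge0$ and $1<y<y'<1+1/j$. By Markov's inequality,
\[
 \Pp\big(F_j,\ \E[\mass\mid S]>(y')^{-n}\big)\le(y')^n\,\E[\mass;F_j]\longrightarrow0.
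\]
Every singleton has $q_x(S)\le\E[\mass\mid S]$. With \eqref{eq:tau-sub}, this gives $\Pp(K=j,\ \Lambda_1(S)\le y^n)\to0$. Summing over the finitely many $j$ with $1+1/j>y$, we obtain
\[
 \liminf_{n\to\infty}\Pp\big(\Lambda_1(S)>y^n\big)\ge\Pp(1+1/J>y)\qquad(y>1).
\]
Since $\Lambda_1\le\Lambda$ and $1+1/J>1$, this inequality and \eqref{eq:dominate} prove both limits.
\end{proof}

Table~\ref{tab:tradeoff} gives some values. In particular, a single sequence of lists exceeds the factor $(4/3)^n$ on more than $91\%$ of samples for large $n$. A learner that mislabels singletons only when $\Lambda_1(S)>y^n$ also has averaged ratio above $y^n$.

\begin{table}[ht]
\centering
\caption{Largest limiting probability that the conditional ratio exceeds $y^n$.}\label{tab:tradeoff}
\medskip
\begin{tabular}{lccc}
\toprule
Range of $y$ & $(4/3,\,3/2)$ & $(3/2,\,2)$ & $(2,\,\infty)$\\
\midrule
Probability & $5/(2e)\approx0.920$ & $2/e\approx0.736$ & $1/e\approx0.368$\\
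\bottomrule
\end{tabular}
\end{table}

\section{Consequences for the cited results}\label{sec:consequences}
\paragraph{Repairs that are excluded.}
Theorem 3 of \citet{at2026} rules out a constant multiplier in Theorem 2.3 of \citet{feldman2021}. Our Theorem~\ref{thm:main} rules out every multiplier of the form $y^{-n}$. Theorem~\ref{thm:typical} shows that discarding unlikely samples does not rescue a multiplier $e^{-o(n)}$. For the lists in that theorem, the conditional bound with any such multiplier fails with probability tending to one.

\paragraph{Repairs that are available.}
Inequality \eqref{eq:repair} holds for all lists, and its multiplier is asymptotically the best one depending on $n$ alone. If $N$ is known, Lemma~\ref{lem:floor} supplies the multiplier $1/\max\{2N,10\sqrt{N2^n}\}$ for every $n$. The larger of the two is optimal up to $O(n^3)$ for $N\ge3$.

\paragraph{The role of the list.}
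\citet{at2026} also allow an arbitrary common law for the raw weights. In that class no multiplier exists, even at a fixed $n\ge3$. Let $W_x=1$ with probability $\mu/N$ and $W_x=\varepsilon$ otherwise. Send $\varepsilon\to0$ and then $N\to\infty$. The number $K$ of heavy points becomes Poisson with mean $\mu$, and in the limit
\[
 z\ge e^{-\mu},\qquad b\ge2^{-n}\Pp(K=2),\qquad v\le\Pp(K\ge n)\le\mu^n .
\]
By \eqref{eq:distinct} and $a\le1$, the ratio is at least $2^{-n-1}e^{-2\mu}\mu^{2-n}$. This diverges as $\mu\to0$. The upper bound in Theorem~\ref{thm:main} thus depends on a specific feature of Feldman's model: every list entry is selected once in expectation.

\section{Discussion}
The worst relative failure of the count-only bound is $\kappa n^{n-1}$ to first order, and its exponential rate on typical samples has an extremal Poisson description. Our lists vary with $n$. This cannot be avoided, since a fixed list satisfies $\rho_n(\pi)\le N\max_i\pi_i/\min_i\pi_i$ for all $n$. The extremal lists are far from Zipf lists, and a large ratio does not imply a large additive gap, so the results do not contradict the long-tail explanation of memorization. One question left open is the polynomial factor in Theorem~\ref{thm:domain} when $N$ grows with $n$.

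\section*{AI Disclosure}
The results and text of this paper were produced by a generative AI system.

\appendix
\section{Summing the limits for the geometric lists}\label{app:sum}
Consider the terms $t_j$ in \eqref{eq:tj}. Fix $\lambda'\in(\lambda,1)$. For large $n$ we have $n\sigma\le\lambda'$. Dropping $T'$ gives
\[
 t_j\le\binom nj\Big(\frac{\lambda'}n\Big)^j\Big(1-\frac jn\Big)^{-(n+1)}.
\]
For $j\le n/2$, the last factor is at most $e^{4j}$. So $t_j\le e^{4j}/j!$, and dominated convergence applies to this part of the sum.

For $j>n/2$, put $s=n-j\in[1,n/2)$. Using $\binom ns\le(en/s)^s$, we get
\[
 t_j\le n\,(\lambda')^{n/2}\cdot(en^2/s)^s\,s^{-n}.
\]
If $s\le n^{3/4}$, then $(en^2/s)^ss^{-n}\le(en^2)^{n^{3/4}}=e^{o(n)}$. If $s>n^{3/4}$, the same product is at most $(en^2/s^3)^{n/2}\le1$ for large $n$. The terms with $j>n/2$ therefore sum to at most $n^2(\lambda')^{n/2}e^{o(n)}$, which tends to zero.

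\section{Estimates for the two-level lists}\label{app:two}
We prove \eqref{eq:two} for large $n$, uniformly in $4\le N\le2^n/n^2$. In this range $N\varepsilon\le1/n$ and $N\varepsilon^2=2^{-n}$. Let $K\sim\operatorname{Binomial}(N,M/N)$ count the points of weight $1$, again called heavy, and put $P_j=\Pp(K=j)$. Since $1\le M\le N/2$,
\[
 P_0\le P_1,\qquad P_j\le P_1\,\frac{(2M)^{j-1}}{j!}\quad(j\ge1).
\]

\paragraph{The posterior mean.}
The event $K=1$ gives
\[
 p(1,n-1)\ge P_1(N-1)\varepsilon(1+N\varepsilon)^{-n}\ge P_1(N-1)\varepsilon/e .
\]
Next, $p(2,n-1)=\E\sum_{x\ne x'}D_x^2D_{x'}^{n-1}$. If $K=0$, the sum is at most $N^{1-n}\le2^{-n}$. If $K=j\ge1$, then $T\ge j$. Pairs of heavy points contribute at most $(j-1)j^{-n}$. The other pairs contribute at most
\[
 (2jN\varepsilon^2+N^2\varepsilon^{n+1})\,j^{-(n+1)}\le3\cdot2^{-n}j^{-n}.
\]
The sum is thus at most $3\cdot2^{-n}$ for $j=1$, and at most $j^{1-n}$ for $j\ge2$. Using $M\le n$, we obtain
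\[
 \frac{p(2,n-1)}{P_1}\le4\cdot2^{-n}+2M\,2^{-n}\sum_{j\ge2}\frac{(2n)^{j-2}}{(j-1)!}\Big(\frac2j\Big)^n .
\]
The term $j=2$ equals one. Each term with $3\le j\le16$ tends to zero. The remaining terms sum to at most $e^{2n}8^{-n}$, which also tends to zero. Hence
\[
 q_1(Z)=\frac{p(2,n-1)}{p(1,n-1)}\le\frac{CM2^{-n}}{N\varepsilon}=CM\varepsilon .
\]

\paragraph{The count-only coefficient.}
Suppose first that $N\ge2n$, so that $M=n$. By Chebyshev's inequality, $n/2\le K\le2n$ with probability at least $1/2$. On this event every heavy point has frequency in $[1/(3n),2/n]$. Therefore $\tau_{n,1}\ge\E\sum_x\psi(D_x)\ge1/(Cn)$.

Suppose instead that $N<2n$, so that $M\ge N/3$. Every weight vector has $D_1\le\varepsilon$ or $D_1\ge1/N$. The first alternative contributes at most $\varepsilon$ to $\E[D_1(1-D_1)^{n-1}]$. With probability at least $3^{-4}$, the first four points are heavy, and then $1/N\le D_1\le1/4$. So the second alternative contributes at least
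\[
 3^{-4}(2n)^{-1}(3/4)^{n-1}\ge2^{-n/2}\ge\varepsilon
\]
for large $n$. It thus carries at least half of the denominator in \eqref{eq:tau}, and $\tau_{n,1}\ge1/(2N)\ge1/(6M)$.

\end{document}
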